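# A Short Proof of the Rényi Differential Privacy of Propose-Test-Release

Claude

*Autonomous unpublished manuscript*

## Abstract

Propose-Test-Release (PTR) adds less noise to a query when a private test indicates that the query is stable on the input. Wang, Mahloujifar, Wang, Jia and Mittal bounded the Rényi differential privacy (RDP) of PTR, with and without Poisson subsampling. Their subsampled bound relies on a theorem of Mironov, Talwar and Zhang, whose proof needs a truncation, tail estimates and a numerical case analysis. We give a short, self-contained proof of both bounds. We replace the imported theorem by one Gaussian integration by parts, followed by Minkowski's inequality or the AM–GM inequality. The argument treats both directions of the divergence together and applies to all orders, sampling rates and noise scales. Under the original hypotheses, it also lowers the constant 2 in the subsampled bound to less than 1.

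## 1 Introduction

Many statistics are far more stable on typical datasets than on the worst one. Propose-Test-Release [DL09] exploits this by testing stability privately and choosing the noise accordingly. To use it inside stochastic gradient descent, one needs a guarantee that composes well and benefits from subsampling.

The main result of Wang et al. [WMW+22] is such a guarantee. It has two parts: an RDP bound for PTR (their Theorem 4.3) and one for Poisson subsampled PTR (their Theorem 4.4). Nearly all of the difficulty lies in the second part, and much of it is contained in a cited estimate for the sampled Gaussian mechanism [MTZ19, Theorem 11]. We prove both parts without that estimate or any other amplification theorem.

**Technical Overview.** The likelihood ratio of PTR on adjacent inputs is a Laplace ratio times a lognormal variable $G_t$, where $t$ is the squared signal-to-noise ratio of the release. The unsampled bound follows by taking a moment of this product. The subsampled bound requires an estimate of $\mathbb E(1-a+aG_t)^p$ for $p=\alpha$ and $p=1-\alpha$.

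Earlier proofs expand this quantity in the sampling rate $a$ and must then control a tail or a remainder. We differentiate in $t$ instead. The derivative is exactly
$$\tfrac12\,\alpha(\alpha-1)\,a^2\;\mathbb E\big[G_t^2(1-a+aG_t)^{p-2}\big].$$
The desired factor $\alpha(\alpha-1)a^2$ is already present, for both values of $p$. A crude bound on the remaining expectation therefore suffices.

## 2 Related Work

PTR is due to Dwork and Lei [DL09]. Redberg, Zhu and Wang [RZW23] extend it to tests of data-dependent privacy loss, with an $(\varepsilon,\delta)$ guarantee. The only earlier proof we know of the RDP bounds considered here is that of [WMW+22]. We retain three of its ideas. First, an unsafe pair of datasets has two zero margins, so the test reveals nothing about it. Second, conditioning on the test changes the sampling rate. Third, expanding the square of the new rate produces Laplace moments. The convexity reduction to a fixed subsample is standard and appears in [MTZ19].

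The Gaussian estimate of [MTZ19] builds on [BDRS18]. Its proof splits an integral in two. One part is symmetrized and bounded by a quadratic inequality. The other is bounded by a Gaussian tail, which is compared with the target in three parameter regimes. A separate theorem [MTZ19, Theorem 5] handles the reverse divergence. Birrell et al. [BEBP24] instead use a Taylor expansion in the sampling rate with an explicit remainder. See [Ste22] for a survey of amplification for general mechanisms.

Our Lemma A.2 takes the place of both theorems of [MTZ19]. Its differentiation identity is classical: it is Itô's formula for geometric Brownian motion, and the simplest case of the interpolation behind Kahane's convexity inequality [Kah85]. We have not seen it used for this estimate.

## 3 Background

**Datasets and sensitivity.** Datasets are finite multisets. The distance $d(S,S')$ counts the insertions and deletions needed to turn $S$ into $S'$, and datasets at distance 1 are *adjacent*. For a vector-valued function $f$, put
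$$\mathbb{LS}_f(S)=\sup_{S':\,d(S,S')=1}\|f(S)-f(S')\|_2,\qquad \mathbb{GS}_f=\sup_S\mathbb{LS}_f(S).$$

**Rényi differential privacy.** For $\alpha>1$ and densities $P,Q$, let
$$E_\alpha(P\|Q)=\int P^\alpha Q^{1-\alpha},\qquad D_\alpha(P\|Q)=\frac{\log E_\alpha(P\|Q)}{\alpha-1}.$$
A mechanism $\mathcal M$ is $(\alpha,\varepsilon)$-RDP if $D_\alpha(\mathcal M(S)\|\mathcal M(S'))\le\varepsilon$ for all adjacent $S,S'$ [Mir17].

**Laplace noise.** Let $\mu_j(s)=e^{-|s-j|/b}/(2b)$. Then $\mu_1/\mu_0\le e^{1/b}$. By reflection, $D_\alpha(\mu_1\|\mu_0)=D_\alpha(\mu_0\|\mu_1)$. Integrating over $(-\infty,0]$, $[0,1]$ and $[1,\infty)$ gives their common value [Mir17]:
$$\varepsilon_{\rm Lap}(\alpha)=\frac1{\alpha-1}\log\frac{\alpha e^{(\alpha-1)/b}+(\alpha-1)e^{-\alpha/b}}{2\alpha-1}.$$

**Poisson subsampling.** Subsampling at rate $q$ keeps each record independently with probability $q$ and runs the mechanism on the records kept.

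## 4 Rényi Bounds for Propose-Test-Release

### 4.1 The Mechanism

Fix functions $f_1,f_2$ of global sensitivity at most 1 and a proposed bound $\tau$. Fix $b>0$, $\delta_0\in(0,1)$, and noise scales $\sigma_1\ge\sigma_2>0$ with $\sigma_2=\tau\sigma_1$. The *margin* of a dataset and the test threshold are
$$\Delta(S)=\min\{d(S,\tilde S):\mathbb{LS}_{f_2}(\tilde S)>\tau\},\qquad B=b\log\frac1{2\delta_0}.$$

**Algorithm 1 (PTR, as in [WMW+22]).** On input $S$:

1. Draw $s=\Delta(S)+\mathrm{Lap}(0,b)$.
2. Set $i=1$ if $s\le B$, and $i=2$ otherwise.
3. Draw $y\sim\mathcal N(f_i(S),\sigma_i^2I)$ and output $(s,y)$.

Our bounds cover the pair $(s,y)$, so by post-processing they also cover $y$ alone. If no dataset has local sensitivity above $\tau$, we take $\Delta=s=\infty$ on every input.

### 4.2 RDP without Subsampling

**Theorem 4.1** ([WMW+22, Theorem 4.3]). *For every $\alpha>1$, Algorithm 1 is $(\alpha,\varepsilon)$-RDP with*
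$$\varepsilon=\max\left\{\frac1{\alpha-1}\log\Big((1-\delta_0)\,e^{\frac{\alpha(\alpha-1)}{2\sigma_1^2}}+\delta_0\,e^{\frac{\alpha(\alpha-1)}{2\sigma_2^2}}\Big),\ \ \frac{\alpha}{2\sigma_1^2}+\varepsilon_{\rm Lap}(\alpha)\right\}.$$

The first term accounts for adjacent datasets with equal margins, and the second for those with different margins. The proof is in Appendix A.1.

### 4.3 RDP under Poisson Subsampling

For $q\in(0,1]$, put $\mu=(1-q)\mu_0+q\mu_1$ and
$$q'=\frac{q}{q+(1-q)e^{-1/b}},\qquad L=\log\Big(1+\frac1{q'(\alpha-1)}\Big).$$
For real $k$, define the Laplace moments
$$R_k=\mathbb E_{\mu_0}(\mu/\mu_0)^k,\qquad \tilde R_k=\mathbb E_{\mu}(\mu_0/\mu)^k=R_{1-k}.$$

**Theorem 4.2.** *Let $\alpha>1$ and $q\in(0,1]$, and let $C$ be any number with*
$$C\ \ge\ \tfrac12\exp\Big(\sigma_2^{-2}+q'(\alpha-1)\big(e^{\alpha/\sigma_2^2}-1\big)\Big).\tag{1}$$
*Then Algorithm 1, subsampled at rate $q$, is $(\alpha,\varepsilon)$-RDP with $\varepsilon=\frac1{\alpha-1}\log\max(\mathcal B_0,\mathcal B_1,\mathcal B_2)$, where*
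$$\begin{aligned}
\mathcal B_0&=1+Cq^2\alpha(\alpha-1)\Big(\frac{1-\delta_0}{\sigma_1^2}+\frac{\delta_0}{\sigma_2^2}\Big),\\
\mathcal B_1&=R_\alpha+\frac{C\alpha(\alpha-1)}{\sigma_1^2}\Big[R_\alpha-2(1-q)R_{\alpha-1}+(1-q)^2R_{\alpha-2}\Big],\\
\mathcal B_2&=\tilde R_\alpha+\frac{C\alpha(\alpha-1)}{\sigma_1^2}\Big[\tilde R_\alpha-2(1-q)\tilde R_{\alpha+1}+(1-q)^2\tilde R_{\alpha+2}\Big].
\end{aligned}$$
*If $\sigma_2\ge4$ and $\alpha\le\frac12\sigma_2^2L$, then every $C\ge1$ satisfies (1).*

The proof is in Appendix A.2.

**Remark 4.3.** **(1)** The full version of [WMW+22, Theorem 4.4], given in their appendix, is this bound with $C=2$. It assumes $\sigma_2\ge4$, $\alpha\le\frac12\sigma_2^2L-2\log\sigma_2$, $q'\le\frac15$, and a further upper bound on $\alpha$. Theorem 4.2 therefore contains it, and the last two assumptions are unnecessary. Their main-text version omits the factor $\sigma_1^{-2}$ before the nonnegative brackets, so it is weaker.

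**(2)** In [WMW+22], $\mathcal B_2$ is obtained by substituting $1-\alpha$ for $\alpha$ in an estimate derived for $\alpha>1$. That step needs an additional argument, such as [MTZ19, Theorem 5]. Our proof covers the negative exponent directly.

## 5 Conclusion and Limitation

Both RDP bounds follow from one description of PTR's likelihood ratio and one elementary inequality for lognormal variables. For Theorem 4.1, our argument condenses the original one. The new step is Lemma A.2, which removes the truncation, the tail estimates and the comparison of directions from the proof of the subsampled bound. Although Theorem 4.2 holds at every order, its constant grows rapidly once $\alpha$ exceeds $\sigma_2^2L$, and the bound is then of little practical use.

## Appendix A: Proofs

Throughout, $p\in\{\alpha,1-\alpha\}$, so that $p(p-1)=\alpha(\alpha-1)$. Let $Z$ be a standard normal variable. For $t\ge0$, put $G_t=e^{\sqrt t Z-t/2}$. Then
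$$\mathbb E\,G_t^m=e^{m(m-1)t/2}\qquad(m\in\mathbb R).\tag{2}$$

### A.1 The Likelihood Ratio and the Unsampled Bound

**Lemma A.1.** *Let $\mathcal M$ be Algorithm 1 subsampled at rate $q\in(0,1]$. For adjacent datasets, in either order, the moment $E_\alpha$ between the outputs of $\mathcal M$ is at most*
$$\mathbb E\,(1-q+q\,\ell\,G_t)^p\tag{3}$$
*for some $p\in\{\alpha,1-\alpha\}$ and some random pair $(\ell,t)$, independent of $Z$, of one of two types:*

- **Equal margins:** *$\ell=1$, $\ t\le\sigma_2^{-2}$, and $\Pr[t>\sigma_1^{-2}]\le\delta_0$.*
- **Different margins:** *$\ell$ has the law of $\mu_1/\mu_0$ under $\mu_0$, and $t\le\sigma_1^{-2}$.*

*Proof.* Let the datasets be $S$ and $S\cup\{x\}$. Write $P_T$ for the output density of Algorithm 1 on $T$, and put $T'=T\cup\{x\}$. The two output densities of $\mathcal M$ are the averages of $(1-q)P_T+qP_{T'}$ and of $P_T$ over the same random subsample $T$ of $S$.

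The two moments are the integrals of $u^pv^{1-p}$ evaluated at these densities, for $p=\alpha$ and $p=1-\alpha$. This function of $(u,v)$ is jointly convex, being the perspective of the convex function $u^p$. By Jensen's inequality, each moment is at most $\mathbb E_{P_T}(1-q+qP_{T'}/P_T)^p$ for some $T$.

Let $\ell$ be the likelihood ratio of $s$. Given $s$, the two laws of $y$ are Gaussians with the same covariance. Under $P_T$, their likelihood ratio is therefore distributed as $G_t$, where
$$t=\|f_i(T')-f_i(T)\|_2^2/\sigma_i^2\ \le\ \sigma_i^{-2}\ \le\ \sigma_2^{-2}.$$
This gives (3).

The event $t>\sigma_1^{-2}$ requires $s>B$ and $\|f_2(T')-f_2(T)\|_2>\tau$. The latter forces $\Delta(T)=\Delta(T')=0$. So the event is impossible when the margins differ, and it always has probability at most $\Pr[\mathrm{Lap}(0,b)>B]\le\frac12e^{-B/b}=\delta_0$.

Finally, equal margins give $\ell=1$. Different margins are integer distances from adjacent datasets to the same set, so they differ by exactly 1. A translation, and a reflection if needed, then takes the two laws of $s$ to $\mu_0$ and $\mu_1$. ∎

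**Proof of Theorem 4.1.** Take $q=1$. By (2), the quantity (3) equals $\mathbb E[\ell^p e^{\alpha(\alpha-1)t/2}]$. For equal margins, this is at most
$$(1-\delta_0)\,e^{\alpha(\alpha-1)/(2\sigma_1^2)}+\delta_0\,e^{\alpha(\alpha-1)/(2\sigma_2^2)}.$$
For different margins, it is at most $e^{\alpha(\alpha-1)/(2\sigma_1^2)}\,\mathbb E\ell^p$, and $\mathbb E\ell^p=e^{(\alpha-1)\varepsilon_{\rm Lap}(\alpha)}$ for both values of $p$. ∎

### A.2 A Lognormal Inequality and the Subsampled Bound

Put $h(a,t)=t+a(\alpha-1)(e^{\alpha t}-1)$. This function is nondecreasing in $a\ge0$ and in $t\ge0$, and condition (1) reads $C\ge\frac12e^{h(q',\,\sigma_2^{-2})}$.

**Lemma A.2.** *For all $a\in[0,1]$, $t\ge0$ and $p\in\{\alpha,1-\alpha\}$,*
$$\mathbb E\,(1-a+aG_t)^p\ \le\ 1+\tfrac12\,e^{h(a,t)}\,\alpha(\alpha-1)\,a^2\,t .$$

*Proof.* Write $G=G_t$, $Y=1-a+aG$ and $\varphi(g)=(1-a+ag)^p$. Apply Gaussian integration by parts, $\mathbb E[Z\psi(Z)]=\mathbb E\,\psi'(Z)$, to $\psi=G\varphi'(G)$. For $t>0$ this gives
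$$\frac{d}{dt}\,\mathbb E\,Y^p
=\mathbb E\Big[G\varphi'(G)\Big(\frac{Z}{2\sqrt t}-\frac12\Big)\Big]
=\frac12\,\mathbb E\big[G^2\varphi''(G)\big]
=\frac12\,\alpha(\alpha-1)a^2\,\mathbb E\big[G^2Y^{p-2}\big].$$
Since $Y$ lies between $1$ and $G$, the variables $\varphi(G)$, $G\varphi'(G)$ and $G^2\varphi''(G)$ are $O(e^{K|Z|})$ for some $K$, uniformly for bounded $t$. This justifies the calculation and shows that $\mathbb E\,Y^p\to1$ as $t\to0$.

Because $h$ is nondecreasing in $t$, the lemma follows by integration once we show
$$\mathbb E\big[G^2Y^{p-2}\big]\le e^{h(a,t)}.$$

**Case 1: $p>2$.** Here $p=\alpha$. Take norms with respect to the probability measure with density $e^{-t}G^2$. By (2), $\|G\|_{\alpha-1}=e^{(\alpha+2)t/2}\le e^{\alpha t}$. Jensen's inequality and then Minkowski's inequality give
$$\mathbb E\big[G^2Y^{\alpha-2}\big]\le e^t\,\|Y\|_{\alpha-1}^{\alpha-2}\le e^t\big(1+a(e^{\alpha t}-1)\big)^{\alpha-2}\le e^{h(a,t)}.$$

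**Case 2: $p\le2$.** The weighted AM–GM inequality gives $Y\ge G^a$. Put $k=a(2-p)$. Then $0\le k\le a(\alpha+1)$, so $k\le2a\alpha$ and $k-3\le\alpha-1$. By (2),
$$\mathbb E\big[G^2Y^{p-2}\big]\le\mathbb E\,G^{2-k}=e^{t+k(k-3)t/2}\le e^{t+a(\alpha-1)\alpha t}\le e^{h(a,t)}.\qquad∎$$

**Proof of Theorem 4.2.** We bound (3). Put $W=1-q+q\ell$ and $A=q\ell/W$, so that
$$1-q+q\ell G_t=W\,(1-A+AG_t).$$
For both types of pair, $\ell\le e^{1/b}$ and $t\le\sigma_2^{-2}$. Hence $A\le q'$ and $\frac12e^{h(A,t)}\le C$. Lemma A.2, applied conditionally on $(\ell,t)$, shows that (3) is at most
$$\mathbb E\,W^p+C\alpha(\alpha-1)\,\mathbb E\big[W^pA^2\,t\big].\tag{4}$$

For equal margins, $W=1$, $A=q$ and $\mathbb E\,t\le(1-\delta_0)\sigma_1^{-2}+\delta_0\sigma_2^{-2}$. So (4) is at most $\mathcal B_0$.

For different margins, $t\le\sigma_1^{-2}$ and $\mathbb E\,W^k=R_k$ for every real $k$. Since $A=1-(1-q)/W$,
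$$\mathbb E\big[W^pA^2\big]=R_p-2(1-q)R_{p-1}+(1-q)^2R_{p-2}.$$
So (4) is at most $\mathcal B_1$ when $p=\alpha$. Because $R_{1-k}=\tilde R_k$, it is at most $\mathcal B_2$ when $p=1-\alpha$.

For the last assertion, suppose $\sigma_2\ge4$ and $\alpha\le\frac12\sigma_2^2L$. Then
$$e^{\alpha/\sigma_2^2}\le\sqrt{1+\frac1{q'(\alpha-1)}}\le1+\frac1{2q'(\alpha-1)}.$$
Thus $h(q',\sigma_2^{-2})\le\frac1{16}+\frac12<\log2$, and the right side of (1) is less than 1. ∎
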